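# A Short Proof of Global Convergence for Robust Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected gradient ascent finds an $\epsilon$-optimal policy of an s-rectangular robust MDP in $O(1/\epsilon)$ iterations, provided the robust return is smooth. We give a short, self-contained proof of this theorem. It writes the current policy as an occupation-measure mixture of an optimal policy and a nearby policy, and then evaluates one quadratic at three points. It needs no value functions, Bellman operators, performance difference lemma or formula for the gradient. The resulting sub-optimality recursion is four times stronger than the original one, and holds for every compact uncertainty set with a smooth robust return.

## 1 Introduction

A robust Markov decision process (MDP) scores a policy by its worst return over a set of models [14]. This score is not concave in the policy, yet gradient ascent can maximize it. The main theorem of [1] makes this quantitative for s-rectangular uncertainty sets. Let $\delta_k$ be the sub-optimality after $k$ projected gradient steps of size $1/L$, where $L$ is a Lipschitz constant of the gradient. Put $K:=LC^2D^2$, where $C$ is a distribution mismatch constant and $D$ is the diameter of the policy set. Then [1, Theorem 1] states that

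$$a_{k+1}^2+a_{k+1}-a_k\le 0,\qquad a_k:=\frac{\delta_k}{8K},\tag{1}$$

and [1, Corollary 1] deduces an $O(1/k)$ rate.

That proof passes through four lemmas and cites [15] for the last step. The argument here starts from a different observation. A worst model for $\pi$ gives an *upper* bound on the robust return of every other policy. It is therefore suited to measuring what is lost by moving *away* from an optimal policy. If the move is linear in the occupation measures of that model, the bound is linear too, and the gradient domination (PL) condition follows at once.

The contributions are as follows.

- We prove the PL condition by this backward move, with the constant of [1] and without rectangularity.
- We prove $4a_ka_{k+1}\le a_k-a_{k+1}$ directly from the definition of the projected step. This implies (1), and it telescopes to $\delta_k\le 2K/k$.

Two statements of [1] need correction. Its proof uses a Lipschitz gradient, which [1, Proposition 1] claims to derive from differentiability. That implication is false, and so is (1) under differentiability alone, so we list smoothness as a hypothesis. Also, [1, Corollary 1] is printed with a factor $\delta_0$ multiplying the $1/k$ term. Our bound implies the printed one when $\delta_0\ge 1/4$, but the printed one can fail for small $\delta_0$. Section 4 gives both counterexamples.

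### Related Work

Table 1: Ingredients of the two proofs

| Step | [1], following [15] | This paper |
|---|---|---|
| PL condition | Robust Bellman operator, robust performance difference lemma, robust policy gradient formula, change of measure | One mixture of occupation measures |
| Recursion | Projection inequality, sufficient increase lemma, "cohesive bond" lemma | One quadratic at three points |
| Rate | Two-case count of the ratios $\delta_{k+1}/\delta_k$ | Telescoping |
| Bound on $\delta_k$ | $\max(32K/k,\ 2^{-k/2}\delta_0)$, via [15, Theorem 4] | $2K/k$ |

**Non-Robust MDPs.** Agarwal et al. [2] derive the PL condition from the performance difference lemma [5], and Xiao [15] turns it into an $O(1/k)$ rate. Liu et al. [8] allow any constant step size by analyzing the simplex projection explicitly.

**Hidden Convexity.** Mixing occupation measures is classical [10, Section 6.9]. The closest precedent for our use of it is Zhang et al. [16], who obtain an $O(1/k)$ rate by moving towards the optimal occupation measure; see also [3]. Their argument needs the objective to be concave in the occupation measure of a single kernel, which is not available when the kernel is uncertain. Reversing the direction of the move removes this need.

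**Robust MDPs.** An $O(1/\epsilon)$ complexity is also known for smooth reward-robust MDPs [4], and for a mirror descent method on s-rectangular sets [13]. Kitamura et al. [6] refute the subgradient dominance claimed in [12] for general uncertainty sets. They prove it when, for instance, the worst kernel is unique. Li et al. [7] note an approximate version at points of differentiability. So it is already known that PL conditions can hold without rectangularity. The short proof in [6] also freezes a worst model, but then uses the performance difference lemma, the policy gradient theorem and Danskin's theorem. Our Lemma 1 needs none of the three.

**First-Order Methods.** Comparing a projected step with points on a segment is a standard device, used by Nesterov [9] and in [16]. Sherman et al. [11] analyze Frank–Wolfe steps under the same PL condition. We borrow this device and choose the point on the segment in terms of the *next* sub-optimality, which avoids a case split.

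## 2 Preliminaries

**Notation:** Inner products and norms are Euclidean, and $\Delta_{\mathcal Z}$ is the set of probability vectors on a finite set $\mathcal Z$. Inequalities between vectors are entrywise.

### 2.1 Markov Decision Processes

Fix finite state and action sets $\mathcal S,\mathcal A$ with $|\mathcal A|\ge2$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu\in\Delta_{\mathcal S}$. The set of policies is $\Pi:=(\Delta_{\mathcal A})^{\mathcal S}$, with diameter $D=\sqrt{2|\mathcal S|}$. We write $\pi_s$ for $\pi(\cdot|s)$.

A model $(P,R)$ consists of a transition kernel and a reward function. The occupation measure $d^\pi_P\in\mathbb R^{\mathcal S}$ is the solution $d$ of

$$d(s')=\mu(s')+\gamma\sum_{s,a}d(s)\pi(a|s)P(s'|s,a),\qquad s'\in\mathcal S.\tag{2}$$

The solution is unique and equals $\sum_{n\ge0}\gamma^n\mu^\top(P^\pi)^n$, where $P^\pi$ is the state transition matrix under $\pi$. In particular, it is nonnegative with total mass $1/(1-\gamma)$. The discounted return is

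$$\rho^\pi_{(P,R)}=\sum_{s,a}d^\pi_P(s)\pi(a|s)R(s,a).\tag{3}$$

### 2.2 Robust Markov Decision Processes

Let $\mathcal U$ be a nonempty compact set of models, not necessarily convex or rectangular. The robust return and its optimal value are

$$\rho^\pi_{\mathcal U}:=\min_{(P,R)\in\mathcal U}\rho^\pi_{(P,R)},\qquad \rho^*_{\mathcal U}:=\max_{\pi\in\Pi}\rho^\pi_{\mathcal U}.$$

Fix a maximizer $\pi^*$ and, for each $\pi$, a minimizer $(P^\pi_{\mathcal U},R^\pi_{\mathcal U})$. The mismatch constant, called $C_{\mathrm{PL}}$ in [1], is the least $C$ such that

$$d^{\pi^*}_{P^\pi_{\mathcal U}}\le C\,d^{\pi}_{P^\pi_{\mathcal U}}\qquad\text{for all }\pi\in\Pi.\tag{4}$$

As in [1], we take $C$ to be finite. This is automatic if $\mu$ has full support, because $\mu\le d^\pi_P\le 1/(1-\gamma)$. The two measures in (4) have equal mass, so $C\ge1$.

#### 2.2.1 Robust Gradient Method

Starting from any $\pi_0\in\Pi$, the iterates and their sub-optimalities are

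$$\pi_{k+1}:=\mathbf{proj}_\Pi\big(\pi_k+\eta\nabla\rho^{\pi_k}_{\mathcal U}\big),\qquad \delta_k:=\rho^*_{\mathcal U}-\rho^{\pi_k}_{\mathcal U}.$$

## 3 Main

**Assumption 1.** *The robust return is differentiable on $\Pi$, and its gradient is $L$-Lipschitz for some $L>0$.*

Integrating the gradient along a segment gives the usual estimate

$$\big|\rho^{\sigma}_{\mathcal U}-\rho^\pi_{\mathcal U}-\langle\nabla\rho^\pi_{\mathcal U},\sigma-\pi\rangle\big|\le\frac L2\|\sigma-\pi\|^2,\qquad \pi,\sigma\in\Pi.\tag{5}$$

The first step imitates the proof that a minimum of linear functions is concave. We express $\pi$ as a mixture and evaluate both components in the model that is worst for $\pi$.

**Lemma 1 (PL condition).** *Every $\pi\in\Pi$ satisfies*

$$\rho^*_{\mathcal U}-\rho^\pi_{\mathcal U}\le C\max_{\bar\pi\in\Pi}\langle\nabla\rho^\pi_{\mathcal U},\bar\pi-\pi\rangle.$$

*Proof.* Both sides are continuous in $\pi$, so we may assume that all entries of $\pi$ are positive. Let $(P,R):=(P^\pi_{\mathcal U},R^\pi_{\mathcal U})$, $d:=d^\pi_P$ and $d^*:=d^{\pi^*}_P$. By (4), we can write $d^*(s)=w_sd(s)$ with $0\le w_s\le C$. For small $\varepsilon>0$, define

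$$e:=\frac{d-\varepsilon d^*}{1-\varepsilon},\qquad \sigma_s:=\pi_s-\frac{\varepsilon w_s}{1-\varepsilon w_s}(\pi^*_s-\pi_s).$$

Since $\pi$ is positive, $\sigma$ is a policy. By construction,

$$d(s)\pi_s=(1-\varepsilon)\,e(s)\sigma_s+\varepsilon\,d^*(s)\pi^*_s.\tag{6}$$

Subtract $\varepsilon$ times equation (2) for $\pi^*$ from equation (2) for $\pi$, and divide by $1-\varepsilon$. By (6), the result says that $e$ solves (2) for $\sigma$, so $e=d^\sigma_P$. Now (3) and (6) give

$$\rho^\pi_{\mathcal U}=\rho^\pi_{(P,R)}=(1-\varepsilon)\rho^\sigma_{(P,R)}+\varepsilon\rho^{\pi^*}_{(P,R)}\ \ge\ (1-\varepsilon)\rho^\sigma_{\mathcal U}+\varepsilon\rho^*_{\mathcal U}.\tag{7}$$

Equivalently, $\rho^*_{\mathcal U}-\rho^\sigma_{\mathcal U}\le(\rho^\pi_{\mathcal U}-\rho^\sigma_{\mathcal U})/\varepsilon$. We have $\sigma=\pi-\varepsilon h+O(\varepsilon^2)$ with $h_s:=w_s(\pi^*_s-\pi_s)$, so letting $\varepsilon\to0$ yields

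$$\rho^*_{\mathcal U}-\rho^\pi_{\mathcal U}\le\langle\nabla\rho^\pi_{\mathcal U},h\rangle.$$

Finally, $\bar\pi:=\pi+h/C$ is a policy, because $0\le w_s/C\le1$. ∎

The second step uses only the fact that the next iterate maximizes a quadratic lower bound on the robust return.

**Theorem 1 (Sub-optimality recursion).** *Let $\eta=1/L$, $K=LC^2D^2$ and $a_k=\delta_k/(8K)$. For every $k\ge0$,*

$$\delta_k-\delta_{k+1}\ge\frac{\delta_k\delta_{k+1}}{2K}.\tag{8}$$

*Consequently $4a_{k+1}^2+a_{k+1}-a_k\le0$, and in particular (1) holds.*

*Proof.* Consider

$$m(\sigma):=\rho^{\pi_k}_{\mathcal U}+\langle\nabla\rho^{\pi_k}_{\mathcal U},\sigma-\pi_k\rangle-\frac L2\|\sigma-\pi_k\|^2.$$

Up to an additive constant, this equals $-\frac L2\|\sigma-\pi_k-\frac1L\nabla\rho^{\pi_k}_{\mathcal U}\|^2$, so $\pi_{k+1}$ maximizes $m$ over $\Pi$. Together with (5), this gives

$$\rho^{\pi_{k+1}}_{\mathcal U}\ge m(\pi_{k+1})\ge m(\sigma)\qquad\text{for all }\sigma\in\Pi.$$

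We substitute three policies.

1. Taking $\sigma=\pi_k$ gives $\delta_{k+1}\le\delta_k$.
2. Taking $\sigma=\pi^*$ gives $\delta_{k+1}\le LD^2$, since $m(\pi^*)\ge\rho^*_{\mathcal U}-LD^2$ by (5). As $C\ge1$, the number $t:=\delta_{k+1}/(LCD^2)$ lies in $[0,1]$.
3. Taking $\sigma=\pi_k+t(\bar\pi-\pi_k)$, where $\bar\pi$ attains the maximum in Lemma 1 at $\pi_k$, gives

$$\delta_k-\delta_{k+1}\ge\frac{t\delta_k}{C}-\frac{Lt^2D^2}{2}=\frac tC\Big(\delta_k-\frac{\delta_{k+1}}2\Big)\ge\frac{t\delta_k}{2C}=\frac{\delta_k\delta_{k+1}}{2K}.$$

This proves (8). Dividing by $8K$ gives $a_k-a_{k+1}\ge4a_ka_{k+1}\ge4a_{k+1}^2$. ∎

Because (8) contains the product $\delta_k\delta_{k+1}$ rather than $\delta_{k+1}^2$, the rate follows by summation.

**Corollary 1 (Global optimality).** *With $\eta=1/L$, every $k\ge1$ satisfies*

$$\rho^*_{\mathcal U}-\rho^{\pi_k}_{\mathcal U}\le\frac{2K\delta_0}{2K+k\delta_0}\le\frac{2LC^2D^2}{k}.$$

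*Proof.* We may assume $\delta_k>0$, so all earlier $\delta_j$ are positive too. By (8), $1/\delta_{j+1}-1/\delta_j\ge1/(2K)$ for $j<k$. Summing gives $1/\delta_k\ge1/\delta_0+k/(2K)$. ∎

Thus $\lceil4LC^2|\mathcal S|/\epsilon\rceil$ iterations suffice. This is the $O(|\mathcal S||\mathcal A|/\epsilon)$ complexity quoted in [1] when $C$ is treated as a constant and $L=O(|\mathcal A|)$, as holds for non-robust MDPs [2].

## 4 Non-Smooth and Small-Gap Cases

This section justifies the two corrections from the introduction and is not used in the proof above. The bound printed in [1, Corollary 1] is

$$\delta_k\le\max\big(8K/k,\ 2^{-k/2}\big)\,\delta_0.\tag{9}$$

Our Corollary 1 implies (9) whenever $\delta_0\ge1/4$. For every $\delta_0$, it implies the version $\delta_k\le\max(8K/k,\ 2^{-k/2}\delta_0)$, in which $\delta_0$ multiplies only the geometric term, as in [15, Theorem 4].

**Proposition 1.** *Each of the following occurs for some convex, compact, s-rectangular uncertainty set.*

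*(a) The robust return is continuously differentiable, yet for every $L>0$ the recursion (1) with $\eta=1/L$ fails from some $\pi_0$.*

*(b) Assumption 1 holds and $\eta=1/L$, yet (9) fails.*

*Proof.* Take one state, two actions and $\gamma=0$, so that $C=1$ and $D^2=2$. For $c>0$ and conjugate exponents $p,q\in(1,\infty)$, let the reward vector range over

$$\{c\,(u+v,\ u-v):\ |u|^q+|v|^q\le1\}.$$

This set is convex and compact, and s-rectangularity is trivial with one state. Put $x:=\pi(1)-\pi(2)\in[-1,1]$. By Hölder's inequality and its equality case,

$$\rho^\pi_{\mathcal U}=\min_{|u|^q+|v|^q\le1}c\,(u+vx)=-c\,(1+|x|^p)^{1/p}.$$

This function is continuously differentiable and strictly decreasing in $|x|$. For small $x_0>0$, one projected gradient step gives

$$x_1=x_0-2\eta c\,x_0^{p-1}(1+x_0^p)^{1/p-1}.$$

(a) Let $p=3/2$. For any fixed $\eta>0$, we have $|x_1|/x_0\to\infty$ as $x_0\downarrow0$. Hence $\delta_1>\delta_0$ for small $x_0$, which contradicts (1).

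(b) Let $p=4$. Assumption 1 holds with $L=cL_1$, where $L_1$ does not depend on $c$. Fix $c$ so small that $8K=16cL_1\le2^{-1/2}$. Then (9) asserts $\delta_1\le2^{-1/2}\delta_0$. However, $x_1/x_0\to1$ as $x_0\downarrow0$, and the sub-optimality at $x$ is asymptotic to $cx^4/4$. Therefore $\delta_1/\delta_0\to1$. ∎

## 5 Discussion

The convergence theorem of [1] follows from the linearity of (2) and (3) in the products $d(s)\pi(a|s)$, together with the quadratic estimate (5). The minimum over models is used only in (7), which explains why the shape of the uncertainty set plays no role. A singleton uncertainty set gives the non-robust theorem by the same argument.

Smoothness remains a real restriction. Without it, constant steps can decrease the return (Proposition 1), and non-rectangular problems can have suboptimal strict local optima [6]. As in [1], the bound counts exact gradient evaluations and does not include the cost of computing them.
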